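\documentclass[letterpaper,10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[noend,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\dreg}{\mathrm{DReg}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Reinforcement Learning with Adversarial Episode Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

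\begin{abstract}
Regret bounds for episodic reinforcement learning usually require the episodes to have one fixed length, or lengths drawn from one distribution. We remove this requirement. An adaptive adversary picks the length $H_k\le H$ and the rewards of every episode, and reveals them only when the episode is over. The dynamics are stationary and unknown, with $S$ states and $A$ actions. We give an algorithm whose regret against the best policy in hindsight is $\tO\big(\sqrt{SA\sum_k H_k^2}+S^3A^2H^2\big)$ with high probability. The leading term is optimal up to logarithms for each sufficiently long sequence of lengths of at least four. This remains true for a learner that is told the lengths in advance and faces a single known reward function. For equal lengths, our leading term improves the best known bound for adversarial rewards with stationary dynamics by a factor $\sqrt H$. We also treat length distributions that drift within an unknown budget $B$ over $T$ episodes. For $T\ge S^3A$, the minimax dynamic regret is $\widetilde\Theta\big(H\sqrt{SAT}+(H^2T^2B)^{1/3}\big)$.
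\end{abstract}

\section{Introduction}

In \emph{episodic reinforcement learning}, an agent repeatedly restarts an interaction with an unknown Markov decision process (MDP). Most of the theory fixes the length of an episode and tells it to the agent~\cite{AOM17,ZJD21}. In practice somebody else often decides when the interaction ends: a user closes a session, or a scheduler stops a job. The length matters, since it decides whether an early investment pays off.

Mandal, Radanovi\'c, Gan, Singla and Majumdar~\cite{MRG23} studied lengths that are independent draws from a fixed distribution. They left open the case of adversarial lengths, and suggested limiting the adversary by a variation budget. We determine the optimal regret rate both with a budget and without one.

\textbf{Our Contributions}: Our main result is that, to leading order and up to logarithms, hidden adversarial lengths and rewards cost no more than learning the dynamics.

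\begin{itemize}
\item We give an algorithm with regret $\tO\big(\sqrt{SA\sum_kH_k^2}+S^3A^2H^2\big)$ against an adaptive adversary who controls the lengths and the rewards (Theorem~\ref{thm:main}). The algorithm solves polynomially many concave programs of polynomial size.
\item For a fixed horizon the leading term is $H\sqrt{SAT}$. This is the minimax rate for adversarial rewards with full information and unknown stationary dynamics. The best earlier bound that we know for this problem is $\sqrt{H^3SAT}$.
\item When the length distribution drifts by an unknown total $B$ in Wasserstein distance, we obtain dynamic regret $\tO\big(H\sqrt{SAT}+(H^2T^2B)^{1/3}+S^2AH\big)$ (Corollary~\ref{cor:drift}). The price of drift depends on $S$ and $A$ only through logarithms.
\item We prove matching lower bounds (Theorem~\ref{thm:lower}). The first holds separately for each sequence of lengths.
\end{itemize}

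The standard methods do not reach these rates. Against an adversary the learner has to hedge, so it must know how a randomized policy performs at whichever length is chosen. The relevant value function changes in every episode and may depend on the learner's own estimation errors. Estimating the dynamics well enough for all value functions loses a factor $\sqrt S$. Treating the steps of an episode separately loses a factor $\sqrt H$. Moreover, a short episode may never reach the states that matter in a long one.

\subsection{Related Work}

\textbf{Episodic Reinforcement Learning}: With fixed rewards and a fixed horizon, UCB-VI~\cite{AOM17} attains the rate $H\sqrt{SAT}$, and MVP~\cite{ZJD21} does so with additive term $S^2AH$. Later work removed the additive term for step-dependent dynamics~\cite{ZCLD24}, and removed the factors $\log H$ from the asymptotically optimal bound~\cite{ZZFD26}. The planning step of our second algorithm is a version of MVP.

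\textbf{Uncertain Episode Lengths}: For known length distributions, \cite{MRG23} obtain $\tO(\sqrt{SAT}/(1-\gamma)^{3/2})$ in the geometric case and $\tO(\sqrt{SA}\,T^{p/(2p-1)})$ for tails $h^{-p}$. We use their observation that a length distribution acts as a discount function. Variation budgets come from~\cite{BGZ14}. For MDPs whose rewards and dynamics drift, the price of drift carries a factor $(SA)^{1/3}$~\cite{MZZ21}.

\textbf{Adversarial Rewards}: This literature mostly uses layered MDPs of fixed depth $H$. Let $N$ be the total number of states, so that a stationary MDP unrolls to $N=SH$. Optimization over occupancy measures is due to~\cite{ZN13}. Adding confidence sets gives $\tO(HN\sqrt{AT})$ for unknown dynamics~\cite{RM19,JJL20}. For an oblivious adversary, \cite{TCS25} obtain $\mathrm{poly}(H)\sqrt{SAT}$. The closest result is that of Li and Tsuchiya~\cite{LT26}, who reach the optimal layered rate $\tO(H\sqrt{NAT})$ and also need only coarse estimates of the dynamics. They handle bandit feedback on the rewards, which we do not. We save a factor $\sqrt H$ for stationary dynamics and allow the lengths to vary.

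\textbf{Other Related Work}: Our correction of the model is a doubly robust estimate~\cite{JL16}. Raising a regularization weight to pay for bias and deviations is akin to the increasing learning rates of~\cite{ALNS17,LLWZ20}. We compare trajectories through the approximate subadditivity of Hellinger distance, as in~\cite{FKQR21}.

\section{Model}\label{sec:model}

There are $S\ge2$ states and $A\ge2$ actions. We write $z=(s,a)$ for a state-action pair and $P_z$ for the unknown distribution of the next state. Every episode starts in the same state $s_1$. The learner knows $T$ and a bound $H\ge 2$ on the lengths, which we take to be a power of two. Episode $k\in[T]$ proceeds as follows.
\begin{itemize}
\item The learner picks a policy $\pi_k$, which may depend on the step.
\item The adversary, knowing $P$, the past and $\pi_k$, picks a length $H_k\in[H]$ and rewards $r_{k,h}(z)\in[0,1]$. We set $r_{k,h}=0$ for $h>H_k$.
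\item For $h=1,\dots,H_k$ the learner plays $z_h=(s_h,a_h)$ and observes $s_{h+1}\sim P_{z_h}$. Then the episode stops and $r_k$ is revealed.
\end{itemize}
Let $q^\pi_h(z)$ be the probability that an unstopped run of $\pi$ plays $z$ at step $h$. The expected reward of $\pi$ in episode $k$ is $\ip{q^\pi}{r_k}=\sum_{h,z}q_h^\pi(z)r_{k,h}(z)$.

\begin{definition}
The regret is $\reg=\max_\pi\sum_{k=1}^T\ip{q^\pi-q^{\pi_k}}{r_k}$.
\end{definition}

Throughout, $\delta\in(0,1)$ is a failure probability, and
\[
M=\sum_{k=1}^TH_k^2,\qquad \ell=10\ln(2SAHT/\delta).
\]
For a distribution $p$ and a function $v$, we write $pv$ for the mean and $\Var_p(v)$ for the variance.

\subsection{A Model of Drifting Discount Functions}\label{sec:driftmodel}

In our second model there is one known reward function $r(z)\in[0,1]$. The lengths are drawn independently of each other and of the dynamics, from unknown distributions on $[H]$ that are fixed in advance. Put $\gamma_k(h)=\Pr(H_k\ge h)$. The expected reward of $\pi$ in episode $k$ is $V^\pi(\gamma_k)$, where $V^\pi(\gamma)=\sum_h\gamma(h)\ip{q_h^\pi}{r}$.

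\begin{definition}
The dynamic regret and the variation of the lengths are
\[
\dreg=\sum_{k=1}^T\Big(\max_\pi V^\pi(\gamma_k)-V^{\pi_k}(\gamma_k)\Big),\qquad
B=\sum_{k<T}\|\gamma_{k+1}-\gamma_k\|_1 .
\]
\end{definition}

If the distributions are point masses, then $B=\sum_k|H_{k+1}-H_k|$ and the benchmark knows each length in advance.

In general, knowing the length is stronger than knowing its distribution. Lemma~1 of~\cite{MRG23} asserts that regret against the first benchmark is at most regret against the second. Theorem~\ref{thm:lower}(c) is a counterexample. We therefore read the bounds of~\cite{MRG23} as bounds against the second benchmark, which is the one that their analysis treats.

\section{Algorithm: Regret Minimization under Adversarial Lengths}\label{sec:alg}

\paragraph{Plans.} Let $n_k(z)$ be the number of transitions seen from $z$ before episode $k$, rounded down to a power of two, or $0$ if there are none. Let $\hP_{k,z}$ be the empirical distribution of the first $n_k(z)$ of them, and an arbitrary distribution if $n_k(z)=0$. Define the polytope of distributions
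\[
\calP_k(z)=\Big\{p:\ \Big|\sqrt{p(s)}-\sqrt{\hP_{j,z}(s)}\Big|\le\sqrt{\ell/n_j(z)}\ \text{ for all $s$ and all $j\le k$ with $n_j(z)>0$}\Big\}.
\]
If this set is empty we keep the previous one.

A \emph{plan} consists of a Markov policy $\pi$ and transition distributions $p_{h,z}\in\calP_k(z)$. Let $x_h(z)$ be the probability that $\pi$ plays $z$ at step $h$ under these transitions. We represent the plan by its flow $f_h(z,s')=x_h(z)p_{h,z}(s')$. The flows form a polytope $\Omega_k$, given by flow conservation and the interval constraints above, and $\Omega_{k+1}\subseteq\Omega_k$. A flow determines $\pi$ and $p$ wherever it is positive. Elsewhere we choose them arbitrarily, with $p_{h,z}\in\calP_k(z)$.

\paragraph{Blocks.} Let $\calD$ be the set of dyadic intervals $\{(i-1)2^j+1,\dots,i2^j\}\subseteq[H]$, including the singletons. The binary expansion of $H_k-1$ partitions $\{1,\dots,H_k-1\}$ into dyadic intervals of strictly decreasing size. We call this partition $\calD_k$. Put
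\[
\eta=\frac1{SAHT},\qquad y_h(z)=x_h(z)+\eta,\qquad y_J(z)=\sum_{h\in J}y_h(z).
\]
Each block $J\in\calD$ has a threshold
\[
\lambda_{k,J}=|J|\Big(\frac{\lambda_k}{\max J}+\Lambda\Big),\quad\text{where}\quad
\lambda_k=\frac1{\ell^2}\sqrt{\frac{H^2+\sum_{j<k}H_j^2}{SA}},\quad \Lambda=1500\,S^2AH\ell^2 .
\]

\paragraph{Objective.} The algorithm keeps scores $G_h(z)$ and weights $w_J(z)$. Let $W_h(z)=\sum_{J\ni h}w_J(z)$ and $\varphi(t)=(t+\eta)\big(2\ell-\ln(t+\eta)\big)$. The plan maximizes
\begin{equation}\label{eq:F}
F(f)=\ip xG+\sum_{h,z}W_h(z)\,\varphi(x_h(z))-H\sum_{h,z}n_k(z)\,x_h(z)\,\|p_{h,z}-\hP_{k,z}\|_2^2 .
\end{equation}
Each summand of the last term is the perspective of a convex quadratic, so $F$ is concave in $f$. As is customary for occupancy methods, we take the maximization to be exact.

\paragraph{Update.} After episode $k$, let $V_h$ be the value function of the plan $(\pi,p)$ for the rewards $r_k$. For $z=(s,a)$ define
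\[
\alpha_h(z)=r_{k,h}(z)+p_{h,z}V_{h+1}-V_h(s),\qquad \sigma_h^2(z)=\Var_{p_{h,z}}(V_{h+1}).
\]
For $h\in J\in\calD_k$ define
\begin{equation}\label{eq:g}
X_h(z)=\sum_{t\in J}\one\{z_t=z\}\big(V_{h+1}(s_{t+1})-p_{h,z}V_{h+1}\big),\qquad
g_h(z)=\frac{X_h(z)}{y_J(z)},\qquad b_h(z)=\frac{8\sigma_h^2(z)}{\lambda_{k,J}} .
\end{equation}
For $h\ge H_k$ put $g_h=b_h=0$.

\begin{algorithm}[t]
\DontPrintSemicolon
Set $G\leftarrow0$, and $w_J(z)\leftarrow1$ for all $J\in\calD$ and all $z$.\;
\For{$k=1,\dots,T$}{
Update $n_k$, $\hP_k$, $\Omega_k$ and the thresholds. Let $f$ maximize $F$ over $\Omega_k$.\;
\While{$w_J(z)\,y_J(z)<\lambda_{k,J}$ for some $J\in\calD$ and some $z$}{
Multiply one such $w_J(z)$ by $1+1/(3\ell)$ and recompute $f$.\;}
Play the policy of $f$. Observe the trajectory, $H_k$ and $r_k$.\;
Set $G\leftarrow G+\alpha+g+b$.\;}
\caption{Corrected Occupancy Planning\label{alg:main}}
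\end{algorithm}

\paragraph{Description of the Learning Algorithm.} The vector $\alpha$ is the advantage function in the planned model. Its one-step error is $(P_z-p_{h,z})V_{h+1}$. The correction $g$ estimates this error from transitions drawn after the adversary has moved. In~\eqref{eq:g}, a transition seen at step $t$ corrects \emph{every} step $h$ of the same block. This is where stationarity is used.

A rarely visited pair has a noisy correction. The inner loop raises its weight until
\begin{equation}\label{eq:inv}
w_J(z)\,y_J(z)\ge\lambda_{k,J}\qquad\text{for all $J\in\calD$ and all $z$}.
\end{equation}
A larger weight damps the noise and also acts as an exploration bonus. The last term of~\eqref{eq:F} keeps the planned transitions from jumping across their confidence sets.

\section{Analysis}

\begin{theorem}\label{thm:main}
Against any adaptive adversary, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
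\[
\reg=O\bigg(\ell^2\sqrt{SA\sum_{k=1}^TH_k^2}+\ell^5S^3A^2H^2\bigg).
\]
It maximizes~\eqref{eq:F} at most $T+8SAH\ell^2$ times.
\end{theorem}

The first term dominates, up to logarithms, once $M\ge S^5A^3H^4$. Together with Theorem~\ref{thm:lower}(a), this gives the following characterization.

\begin{corollary}
Let $S\ge5$. Fix any lengths $H_1,\dots,H_T\in\{4,\dots,H\}$ with $M\ge S^5A^3H^4$. The minimax expected regret for these lengths is $\widetilde\Theta(\sqrt{SAM})$. One algorithm attains it for all such sequences, with adversarial rewards and without being told the lengths.
\end{corollary}

Not knowing $H$ costs only logarithmic factors. Start with $H=2$. Whenever an episode is longer than $H$, finish it arbitrarily and restart with $H$ equal to its length, rounded up to a power of two. Theorem~\ref{thm:main} applies to each run after padding it with rewardless episodes of length one.

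\paragraph{Proof Sketch of Theorem~\ref{thm:main}.} The full proof is in Appendix~\ref{app:main}. It follows the potential $\Phi=\max F$.
\begin{itemize}
\item The bias of $g$ is a product of two errors, one in the visit probabilities and one in the transitions. Weighted by the planned visits, these products sum to $\tO(S^2AH^2)$ over the whole run.
\item By~\eqref{eq:inv}, the weights pay for this bias and for the deviations of $g$ in every coordinate. So the final potential controls all comparators at once.
\item The law of total variance and~\eqref{eq:inv} bound the cost of the noise in episode $k$ by $O(H_k^2/\lambda_k)$, apart from lower-order terms.
\item Each weight is raised $O(\ell^2)$ times, at a cost of $2\lambda_{T,J}$ each time. There are about $2H$ blocks, but $\sum_J|J|/\max J\le\ell^2$. The leading cost of the weights is therefore $\tO(SA\lambda_T)$.
\end{itemize}

\section{Tracking the Discount Function}

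We turn to the model of Section~\ref{sec:driftmodel}. A \emph{forecast} is a vector $\hg_k\in[0,1]^H$ computed from $H_1,\dots,H_{k-1}$. Algorithm~\ref{alg:track} plans optimistically for the current forecast and never discards transition data.

\begin{algorithm}[h]
\DontPrintSemicolon
\For{$k=1,\dots,T$}{
Compute $\hg_k$. Set $\hG_h=\sum_{j\ge h}\hg_k(j)$ and $V_{H+1}=0$.\;
\For{$h=H,\dots,1$}{
For each $z$, write $n=n_k(z)$ and $\hP=\hP_{k,z}$. Set $Q_h(z)=\hG_h$ if $n=0$, and otherwise\;
\quad$Q_h(z)=\min\Big\{\hG_h,\ \hg_k(h)r(z)+\hP V_{h+1}+\sqrt{2\ell\,\Var_{\hP}(V_{h+1})/n}+4\ell\,\hG_h/n\Big\}$.\;
Set $V_h(s)=\max_aQ_h(s,a)$.\;}
Act greedily with respect to $Q$ until the episode stops.\;}
\caption{Planning with a Forecast\label{alg:track}}
\end{algorithm}

\begin{theorem}\label{thm:track}
Take $\delta=1/(HT)$. For any forecasts, Algorithm~\ref{alg:track} satisfies
\[
\E\,\dreg\le O\Big(\ell^{3/2}\sqrt{SA\,\E M}+\ell^2S^2AH\Big)+5\sum_{k=1}^T\E\|\hg_k-\gamma_k\|_1 .
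\]
\end{theorem}

\begin{corollary}\label{cor:drift}
In each of the following cases, there is a forecast that needs no knowledge of $B$ and gives the stated bound.
\begin{enumerate}
\item[(a)] For arbitrary distributions, $\E\,\dreg=\tO\big(H\sqrt{SAT}+(H^2T^2B)^{1/3}+S^2AH\big)$.
\item[(b)] For point masses, $\E\,\dreg\le\tO\big(\sqrt{SAM}+S^2AH\big)+5\sum_k|H_{k+1}-H_k|$.
\item[(c)] For identical distributions, $\E\,\dreg=\tO\big(\sqrt{SAT\,\E H_1^2}+S^2AH\big)$.
\end{enumerate}
\end{corollary}

To compare (c) with~\cite{MRG23}, cut unbounded episodes at $H$. This adds at most $T\sum_{h>H}\gamma(h)$ to the regret. For geometric lengths, $H=\tO(1/(1-\gamma))$ gives $\tO\big((\sqrt{SAT}+S^2A)/(1-\gamma)\big)$. For tails $h^{-p}$ with $p>1$ and fixed $S,A,p$, the choice $H\approx T^{1/\min\{p,2\}}$ gives $\tO(T^{1/\min\{p,2\}})$.

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $S\ge5$ and $H\ge4$. There is an absolute constant $c>0$ such that the following hold for every learner, with a single known reward function.
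\begin{enumerate}
\item[(a)] Fix $H_1,\dots,H_T\in\{4,\dots,H\}$ with $M\ge SAH^2$, and tell them to the learner. For some MDP, both $\E\,\reg$ and $\E\,\dreg$ are at least $c\sqrt{SAM}/\ln H$.
\item[(b)] There is a known MDP with this property. For every $0<B\le HT$, some sequence of distributions with variation at most $B$ forces $\E\,\dreg\ge c(H^2T^2B)^{1/3}$.
\item[(c)] In the same MDP, let the lengths be independent and uniform on $\{H/2,H\}$. Every policy is optimal for this distribution. Every policy also loses at least $cH$ per episode in expectation against a benchmark that knows the length.
\end{enumerate}
\end{theorem}

By (a) and (b), Corollary~\ref{cor:drift}(a) is tight up to logarithms for $T\ge S^3A$. Using (c) in the first $\lfloor B/H\rfloor$ episodes shows that the last term of Corollary~\ref{cor:drift}(b) is needed, up to a constant, for $H\le B\le HT$.

\section{Conclusion}

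For long runs, the minimax regret under adversarial lengths is determined by $SA\sum_kH_k^2$, up to logarithms. Drift in the length distribution adds a separate term that is already present when the MDP is known. We have not determined the optimal regret for short runs, where the additive terms dominate. Extending Theorem~\ref{thm:main} to bandit feedback on the rewards, or to adversarial initial states, also remains open.

\appendix

\section{Auxiliary Lemmas}

Let $d^2(p,p')=\sum_s\big(\sqrt{p(s)}-\sqrt{p'(s)}\big)^2$ be the squared Hellinger distance. It is at most $2$ and does not increase when we pass to marginals.

\begin{lemma}\label{lem:hel}
If $0\le v\le K$ and $d=d(p,p')$, then
\[
|p'v-pv|\le Kd,\qquad p'v\le2pv+2Kd^2,\qquad |p'v-pv|\le2d\sqrt{\Var_p(v)}+Kd^2 .
\]
\end{lemma}
\begin{proof}
Cauchy--Schwarz gives $\|p-p'\|_1\le2d$, which implies the first bound. The second follows from $p'\le2p+2(\sqrt{p'}-\sqrt p)^2$. For the third, multiply the identity $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ by $v-pv$, sum, and use Cauchy--Schwarz.
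\end{proof}

\begin{lemma}\label{lem:traj}
Let $\mu,\mu'$ be the laws of $(z_1,\dots,z_L)$ under one policy and two families of transitions with $d^2(p_{t,z},p'_{t,z})\le\eps(z)$. Put $\Sigma=\sum_{t<L}\eps(z_t)$. Then $d^2(\mu,\mu')\le15\,\E_\mu\min\{1,\Sigma\}$.
\end{lemma}
\begin{proof}
Stop the trajectory just before the first transition that would take the running sum of $\eps$ above $1/2$. Let $D$ be the squared distance between the two stopped laws. Let $\Sigma_0\le\min\{1/2,\Sigma\}$ be the sum of $\eps$ over the transitions made.

Extending a prefix $u$ that ends in $z$ at step $t$ increases the squared distance by exactly
\[
\sqrt{\mu(u)\mu'(u)}\;d^2(p_{t,z},p'_{t,z})\le\tfrac12\big(\mu(u)+\mu'(u)\big)\eps(z).
\]
With Lemma~\ref{lem:hel}, this gives $D\le\frac12(\E_\mu\Sigma_0+\E_{\mu'}\Sigma_0)\le\frac12(3\E_\mu\Sigma_0+D)$. Hence $D\le3\E_\mu\Sigma_0$.

Completing the stopped trajectories adds at most $\mu(\Sigma>\frac12)+\mu'(\Sigma>\frac12)$. This event is determined by the stopped trajectory, so the sum is at most $3\mu(\Sigma>\frac12)+2D$. The total is at most $9\E_\mu\Sigma_0+3\mu(\Sigma>\frac12)\le15\E_\mu\min\{1,\Sigma\}$.
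\end{proof}

\begin{lemma}\label{lem:count}
Let $m_k(z)$ be the number of visits to $z$ in episode $k$. Let $\Pi_k=\sum_z\min\{1,m_k(z)/n_k(z)\}$, where $0/0=0$ and $m/0=\infty$ for $m>0$. Then $\sum_k\Pi_k\le SA\ell$.
\end{lemma}
\begin{proof}
Fix $z$. The first episode that visits it contributes $1$. Later, if there have been $N$ earlier visits, then $n_k(z)\ge N/2$, and $\min\{1,2m/N\}\le3\ln(1+m/N)$. These terms telescope to at most $3\ln(HT)$.
\end{proof}

In the next lemma and in Appendix~\ref{app:main}, $\E_k$ conditions on everything before the trajectory of episode $k$ is drawn. This includes the plan, $H_k$ and $r_k$.

\begin{lemma}\label{lem:mart}
Let $\beta>0$ be fixed. Let $Y_k$ be determined by the end of episode $k$, with $|Y_k|\le\beta$. With probability at least $1-e^{-\ell}$,
\[
\sum_k(Y_k-\E_kY_k)\le\frac1\beta\sum_k\E_kY_k^2+\beta\ell .
\]
\end{lemma}
\begin{proof}
Since $e^t\le1+t+t^2$ for $t\le1$, we have $\E_ke^{Y_k/\beta}\le\exp(\E_kY_k/\beta+\E_kY_k^2/\beta^2)$. Apply Markov's inequality to the resulting supermartingale.
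\end{proof}

\paragraph{The confidence event.} We may draw in advance, for each $z$, an i.i.d.\ list of successors that is read in order. For the frequency $\hat u$ of a state of probability $u$ among the first $n$ entries, the Chernoff bound gives $\Pr(\mathrm{kl}(\hat u,u)>\ell/n)\le2e^{-\ell}$. Also $\mathrm{kl}(\hat u,u)\ge(\sqrt{\hat u}-\sqrt u)^2$. So, except with probability $2S^2A\ell e^{-\ell}$,
\begin{equation}\label{eq:conf}
\Big|\sqrt{P_z(s)}-\sqrt{\hP_{k,z}(s)}\Big|\le\sqrt{\ell/n_k(z)}\qquad\text{for all $k,z,s$ with $n_k(z)>0$}.
\end{equation}
On this event $P_z\in\calP_k(z)$. Moreover, every $p\in\calP_k(z)$ satisfies
\begin{equation}\label{eq:rad}
d^2(p,P_z)\le\eps_k(z):=\min\{2,\,4S\ell/n_k(z)\},\qquad n_k(z)\,\|p-\hP_{k,z}\|_2^2\le4\ell .
\end{equation}
The second bound uses $\sum_s\big(\sqrt{p(s)}+\sqrt{\hP_{k,z}(s)}\big)^2\le4$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

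Within an episode we drop the index $k$ where possible. The plan that is played is $(\pi,p,x)$, and its true occupancy is $q=q^{\pi}$. Put
\[
\xi_h(z)=(P_z-p_{h,z})V_{h+1},
\]
which vanishes for $h\ge H_k$. For $h<H_k$ define the error
\[
e_h(z)=\big(\sqrt{y_h(z)}-\sqrt{q_h(z)}\big)^2+\big(y_h(z)+q_h(z)\big)\eps_k(z).
\]
Let $q_J$ and $e_J$ denote sums over $h\in J$, and let $\bar e_k=\sum_{h<H_k}\sum_ze_h(z)$.

\subsection{Deterministic Bounds}

A weight is raised only while it is below $(\lambda_T+\Lambda)/\eta$. So it never exceeds $2(\lambda_T+\Lambda)/\eta\le e^\ell$, and it is raised at most $4\ell^2$ times. Since $|\calD|<2H$, this proves the bound on the number of maximizations.

Let $h\in J\in\calD_k$. The blocks after $J$ have total size less than $|J|$, so $H_k-h\le2|J|\le H$. Therefore
\begin{equation}\label{eq:var}
0\le V_{h+1}\le2|J|,\qquad \sigma_h^2\le|J|^2,\qquad \sum_{h\in J}\ip{x_h}{\sigma_h^2}\le|J|^2 .
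\end{equation}
For the last bound, consider the reward collected after step $\min J$ under the plan. It lies in $[0,2|J|]$, so its variance is at most $|J|^2$. The variables $V_{h+1}(s_{h+1})-p_{h,z_h}V_{h+1}$ for $h\in J$ are among the orthogonal increments of its Doob martingale.

From~\eqref{eq:inv}, \eqref{eq:var}, $\lambda_{k,J}\ge|J|\Lambda$ and $y_h\le 2$, we get
\begin{equation}\label{eq:size}
|g_h(z)|\le\frac{2|J|^2}{y_J(z)}\le\frac{w_J(z)}2,\qquad b_h(z)\le1,\qquad
W_h(z)\ge w_{\{h\}}(z)\ge\max\Big\{\frac\Lambda2,\ \frac{\lambda_k}{h\,y_h(z)}\Big\}.
\end{equation}
The last bound holds for every $h\in[H]$.

\subsection{Bias and Variance of the Correction}

\begin{lemma}\label{lem:mom}
Suppose that~\eqref{eq:rad} holds in episode $k$.
\begin{enumerate}
\item[(i)] For $h\in J\in\calD_k$, we have $|y_h-q_h|\,|\xi_h|\le He_h$ and $|\E_kX_h-y_J\xi_h|\le2|J|e_J$ at every $z$.
\item[(ii)] Let $\mu_h(z)\ge0$ be fixed before the trajectory, with $\sum_{h\in J}\mu_h(z)\le1$ for all $J\in\calD_k$ and all $z$. Then
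\[
\E_k\Big(\sum_{h<H_k}\sum_z\mu_h(z)X_h(z)\Big)^2\le\sum_{J\in\calD_k}\sum_{h\in J}\sum_z\mu_h(z)\Big(8y_J(z)\sigma_h^2(z)+20H|J|^2e_J(z)\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:hel} gives $|\xi_h|\le2|J|\sqrt{\eps_k}$. For every $t\in J$,
\[
|y_t-q_t|\sqrt{\eps_k}\le\tfrac12(\sqrt{y_t}-\sqrt{q_t})^2+\tfrac12(\sqrt{y_t}+\sqrt{q_t})^2\eps_k\le e_t .
\]
The true transitions do not depend on $t$, so $\E_kX_h=q_J\xi_h$. This proves (i).

For (ii), put $\zeta_h(z,s')=V_{h+1}(s')-p_{h,z}V_{h+1}$. For $t\in J$ put $\bar\zeta_t(z,s')=\sum_{h\in J}\mu_h(z)\zeta_h(z,s')$. The sum to be bounded is $\sum_{t<H_k}\bar\zeta_t(z_t,s_{t+1})$. Split each term into its conditional mean given $z_t$ and a martingale difference. Orthogonality, Cauchy--Schwarz and Jensen's inequality bound the second moment by
\[
\sum_{J\in\calD_k}\sum_{h\in J}\sum_z\mu_h(z)\,q_J(z)\Big(2P_z\big[\zeta_h(z,\cdot)^2\big]+2H\xi_h(z)^2\Big).
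\]
By Lemma~\ref{lem:hel}, $P_z[\zeta_h^2]\le2\sigma_h^2+8|J|^2\eps_k$. As $H\ge2$, the last factor is at most $4\sigma_h^2+16H|J|^2\eps_k$. To finish, use $q_J\le2y_J+2e_J$, $q_J\eps_k\le e_J$ and $\sigma_h^2\le|J|^2$.
\end{proof}

\subsection{The Good Event}

Put $\Sigma_k=\sum_{t<H_k}\eps_k(z_t)$ and
\[
Z_k=\sum_{J\in\calD_k}\sum_{h\in J}\sum_z\frac{y_h(z)}{y_J(z)}\cdot\frac{X_h(z)^2}{\lambda_{k,J}} .
\]
The quantity $|X_h(z)|$ is at most $2|J|$ times the number of visits to $z$ in $J$. Hence $|\ip xg|\le H^2$ and $Z_k\le\sum_J4|J|^3/\Lambda\le H^2$. We apply Lemma~\ref{lem:mart} to the following sequences.
\begin{enumerate}
\item[(E1)] $Y_k=-\min\{1,\Sigma_k\}$, with $\beta=2$.
\item[(E2)] $Y_k=Z_k$, with $\beta=H^2$.
\item[(E3)] $Y_k=\ip{x_k}{g_k}$, with $\beta=H^2+j$, for each $j\in[HT]$.
\item[(E4)] $Y_k=-g_{k,h}(z)\,\one\{J\in\calD_k\text{ and }w_J(z)\le\omega\text{ in episode }k\}$, with $\beta=\omega$. We do this for each $h\in J\in\calD$, each $z$, and each of the at most $4\ell^2+1$ values $\omega$ that a weight can take. Here $|Y_k|\le\omega$ by~\eqref{eq:size}.
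\end{enumerate}
Together with~\eqref{eq:conf}, these fail with probability at most $10S^2AHT\ell^3e^{-\ell}\le\delta$. From now on we assume that all of them hold.

\begin{lemma}\label{lem:total}
$\sum_k\bar e_k\le\Lambda$.
\end{lemma}
\begin{proof}
Since $y\le2q+2(\sqrt y-\sqrt q)^2$ and $\eps_k\le2$,
\[
e_h\le5(\sqrt{y_h}-\sqrt{q_h})^2+3q_h\eps_k\le10\eta+10(\sqrt{x_h}-\sqrt{q_h})^2+3q_h\eps_k .
\]
Lemma~\ref{lem:traj} gives $d^2(x_h,q_h)\le15\E_k\min\{1,\Sigma_k\}$ for $h<H_k$. Also $\Sigma_k\le2H\min\{1,\Sigma_k\}$. Thus
\[
\bar e_k\le10/T+156H\,\E_k\min\{1,\Sigma_k\}.
\]
We have $\min\{1,\Sigma_k\}\le4S\ell\,\Pi_k$. By (E1) and Lemma~\ref{lem:count},
\[
\sum_k\E_k\min\{1,\Sigma_k\}\le8S^2A\ell^2+4\ell\le9S^2A\ell^2 ,
\]
and the claim follows.
\end{proof}

\subsection{The Potential Bounds the Regret}

At any moment, let $\Phi$ be the maximum of the current objective over the current polytope. Let $\Phi_{\rm end}$ be its value after the last update of $G$.

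\begin{lemma}\label{lem:low}
$\reg\le\Phi_{\rm end}-\sum_k\ip{q_k}{\xi_k}+4H^2\ell$.
\end{lemma}
\begin{proof}
Fix $h\in J\in\calD$ and $z$, and let $\omega$ be the final value of $w_J(z)$. In every episode with $J\in\calD_k$, \eqref{eq:inv} gives $1/y_J(z)\le\omega/\lambda_{k,J}$. Apply Lemma~\ref{lem:mom}, with $\mu$ the indicator of $(h,z)$. At this coordinate we obtain
\[
\xi_h-\E_kg_h\le\frac{2\omega e_J}{\Lambda},\qquad
\frac{\E_kg_h^2}{\omega}\le\frac{8\sigma_h^2}{\lambda_{k,J}}+\frac{20H\omega e_J}{\Lambda^2}\le b_h+\frac{\omega e_J}\Lambda .
\]
By (E4) and Lemma~\ref{lem:total}, the sum of $\xi_h-g_h-b_h$ over these episodes is at most $(\ell+3)\omega$. Summing over $J\ni h$ gives, for the final $G$ and $W$,
\[
\sum_k(\alpha_k+\xi_k)\le G+(\ell+3)W\qquad\text{in every coordinate}.
\]

Let $q^*$ be the true occupancy of any policy, and $f^*\in\Omega_T$ its flow under $P$. We have $\varphi(t)\ge(\ell+3)t$ on $[0,1]$. By~\eqref{eq:rad}, the penalty in $F(f^*)$ is at most $4H^2\ell$. Therefore
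\[
\sum_k\ip{q^*}{\alpha_k+\xi_k}\le F(f^*)+4H^2\ell\le\Phi_{\rm end}+4H^2\ell .
\]
In each episode, $\alpha_h(z)+\xi_h(z)=r_h(z)+P_zV_{h+1}-V_h(s)$. Telescoping gives $\ip{q^*-q}{r}=\ip{q^*-q}{\alpha+\xi}$. Finally $\ip q\alpha=0$, because $\alpha_h(s,\cdot)$ has mean zero under the played policy.
\end{proof}

\subsection{Growth of the Potential}

\begin{lemma}\label{lem:stab}
Let $f$ maximize $F$ over $\Omega_k$, and let $v\le W$ in every coordinate. Every $f'\in\Omega_k$, with occupancy $x'$ and transitions $p'$, satisfies
\[
F(f')+\ip{x'-x}{v}\le F(f)+\sum_{h,z}\frac{y_h(z)v_h(z)^2}{W_h(z)}-H\sum_{h,z:\,x_h(z)>0}n_k(z)\,x'_h(z)\,\|p'_{h,z}-p_{h,z}\|_2^2 .
\]
\end{lemma}
\begin{proof}
We have $F(f)\ge F((1-\theta)f+\theta f')$. Hence $F(f)-F(f')$ is at least $1/\theta$ times the concavity gap of $F$ at this mixture. In one coordinate with $x>0$, the gap of the penalty is
\[
Hn_k\,\frac{\theta(1-\theta)xx'}{(1-\theta)x+\theta x'}\,\|p'-p\|_2^2 .
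\]
If $x=0$ it is zero. Divide by $\theta$ and let $\theta\to0$. The penalty yields the last sum in the statement. The entropy term yields $W\big(y'\ln(y'/y)-y'+y\big)$ in each coordinate, where $y'=x'+\eta$. It remains to note that
\[
\sup_{y'>0}\Big\{(y'-y)v-W\Big(y'\ln\frac{y'}y-y'+y\Big)\Big\}=Wy\Big(e^{v/W}-1-\frac vW\Big)\le\frac{yv^2}W . \qedhere
\]
\end{proof}

On $[0,1]$ we have $\varphi(t)\le3\ell(t+\eta)$ and $0\le\varphi'(t)\le3\ell$. Also $\sum_zy_h(z)\le2$. So initially $\Phi\le6H\ell^2$. The potential then changes in three ways.

\paragraph{New data.} Shrinking $\Omega_k$ cannot increase $\Phi$. When $n_k(z)$ changes, $F$ increases by at most the old penalty for $z$. This is at most $4H^2\ell$ by~\eqref{eq:rad}. There are at most $SA\ell$ such changes, so they add at most $4SAH^2\ell^2$.

\paragraph{Raising a weight.} This adds $\frac{w_J(z)}{3\ell}\sum_{h\in J}\varphi(x'_h(z))$ to $F(f')$. Bound $\varphi$ by its tangent at the old maximizer $x$. The constant part is at most $w_J(z)y_J(z)$. The linear part has coefficients in $[0,w_J(z)]$, so by Lemma~\ref{lem:stab} it adds at most $w_J(z)y_J(z)$. Hence $\Phi$ grows by less than $2\lambda_{k,J}\le2\lambda_{T,J}$.

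For blocks of one size, $|J|/\max J$ runs through $1,\frac12,\frac13,\dots$. So $\sum_{J\in\calD}|J|/\max J\le\ell^2$, and also $\sum_{J\in\calD}|J|\le H\ell$. All raises together add at most
\begin{equation}\label{eq:raise}
8\ell^2SA\big(\ell^2\lambda_T+\ell H\Lambda\big).
\end{equation}

\paragraph{Updating the scores.} For $f'\in\Omega_k$, flow conservation and $V_1(s_1)=\ip xr$ give
\[
\ip{x'}{\alpha}=\ip{x'-x}{r}+\sum_{h,z}x'_h(z)\,(p_{h,z}-p'_{h,z})V_{h+1}.
\]
For $h<H_k$, put $u_h(z)=H\eps_k(z)/2$ if $x_h(z)>0$, and $u_h(z)=H$ otherwise. For $h\ge H_k$ put $u_h=0$. Since $\|V_{h+1}\|_2^2\le SH^2$,
\[
(p_{h,z}-p'_{h,z})V_{h+1}-Hn_k(z)\|p'_{h,z}-p_{h,z}\|_2^2\le\min\Big\{H,\frac{SH}{4n_k(z)}\Big\}\le\frac{H\eps_k(z)}2 .
\]
So the sum in $\ip{x'}\alpha$, together with the negative term of Lemma~\ref{lem:stab}, is at most $\ip{x'}u$.

Apply that lemma with $v=r+u+b+g$. By~\eqref{eq:size} we have $v\le W$. The update therefore increases $\Phi$ by at most
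\begin{equation}\label{eq:step}
\ip x{g+u+b}+4\sum_{h,z}\frac{y\,(r^2+u^2+b^2+g^2)}W\le\ip xg+5\ip y{u+b}+\frac{16H_k^2}{\lambda_k}+4Z_k .
\end{equation}
Here we used $u,b\le W$, then~\eqref{eq:inv} for the terms with $g^2$, and $\sum_zy_h/W_h\le4h/\lambda_k$ for the terms with $r^2$.

By~\eqref{eq:var}, $\ip xb\le8\sum_{J\in\calD_k}|J|\max J/\lambda_k\le8H_k^2/\lambda_k$. Also $\ip xu\le H\bar e_k$. Together with Lemma~\ref{lem:mom}(ii), applied to single coordinates, this gives
\[
\ip y{u+b}\le\frac{8H_k^2}{\lambda_k}+H\bar e_k+\frac{2H}T,\qquad \E_kZ_k\le\ip yb+H\bar e_k .
\]
By (E2), $\sum_kZ_k\le2\sum_k\E_kZ_k+H^2\ell$. The choice of $\lambda_k$ gives $\sum_kH_k^2/\lambda_k\le2\ell^2\sqrt{SAM}$. So the last three terms of~\eqref{eq:step} sum to
\begin{equation}\label{eq:three}
O\big(\ell^2\sqrt{SAM}+H\Lambda\big).
\end{equation}

It remains to treat $\ip xg$. Lemma~\ref{lem:mom}(i) gives
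\[
\E_k\ip xg-\ip q\xi=\sum_{J\in\calD_k}\sum_{h\in J}\sum_z\frac{x_h}{y_J}\big(\E_kX_h-y_J\xi_h\big)+\ip{y-q}\xi-\eta\sum_{h,z}\xi_h(z)\le2H\bar e_k+\frac HT .
\]
Part (ii), with $\mu_h=x_h/y_J$, gives $\E_k\ip xg^2\le8H_k^2+20H^3\bar e_k$. Using (E3) with $j=\lceil\sqrt M\rceil$,
\begin{equation}\label{eq:cancel}
\sum_k\big(\ip{x_k}{g_k}-\ip{q_k}{\xi_k}\big)=O\big(\ell\sqrt M+H\Lambda\big).
\end{equation}

\paragraph{Completing the proof.} Add the initial value of $\Phi$, the cost of new data, and the bounds~\eqref{eq:raise}, \eqref{eq:three} and~\eqref{eq:cancel}. Lemma~\ref{lem:low} yields
\[
\reg=O\big(\ell^4SA\lambda_T+\ell^2\sqrt{SAM}+\ell^3SAH\Lambda\big)=O\big(\ell^2\sqrt{SAM}+\ell^5S^3A^2H^2\big).\qquad\square
\]

\section{Proof of Theorem~\ref{thm:track} and Corollary~\ref{cor:drift}}

\subsection{Proof of Theorem~\ref{thm:track}}

In episode $k$, let $V^*_h\in[0,\hG_h]$ be the optimal value function of the true MDP with rewards $\hg_k(h)r$. It depends only on the lengths, so it is independent of the lists of successors.

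We use the empirical Bernstein inequality~\cite[Theorem~1]{AMS09}. It says that the mean of $n$ i.i.d.\ variables in $[0,K]$, with empirical variance $\hat\sigma^2$, is within $\sqrt{2\ell\hat\sigma^2/n}+3K\ell/n$ of its expectation, except with probability $3e^{-\ell}$. So, except with probability $\delta$, both~\eqref{eq:conf} and
\begin{equation}\label{eq:bern}
|(\hP-P_z)V^*_{h+1}|\le\sqrt{2\ell\,\Var_{\hP}(V^*_{h+1})/n}+3\ell\,\hG_h/n
\end{equation}
hold for all $k,h,z$ with $n=n_k(z)>0$. Failures add at most $\delta HT=1$ to the expected regret. Fix an episode, and condition on a past for which these bounds hold in that episode. Below, $C$ denotes absolute constants.

\paragraph{Optimism.} We claim that $D_h:=V_h-V_h^*\ge0$. If $D_{h+1}\ge0$, then $\Var_{\hP}(D_{h+1})\le\hG_h\hP D_{h+1}$, and so
\[
\sqrt{2\ell\,\Var_{\hP}(D_{h+1})/n}\le\hP D_{h+1}+\ell\,\hG_h/(2n).
\]
The triangle inequality for standard deviations and~\eqref{eq:bern} now give $Q_h(z)\ge\hg_k(h)r(z)+P_zV^*_{h+1}$. Hence $D_h\ge0$.

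\paragraph{Surplus.} Let $c_h(z)=\big(Q_h(z)-\hg_k(h)r(z)-P_zV_{h+1}\big)_+$. For $0\le v\le\hG_h$, Lemma~\ref{lem:hel} gives $\Var_{\hP}(v)\le2\Var_{P_z}(v)+2\hG_h^2S\ell/n$. Use this in the bonus and in~\eqref{eq:bern}, and use the third bound of Lemma~\ref{lem:hel} for $(\hP-P_z)D_{h+1}$. For $n>0$ we obtain
\begin{equation}\label{eq:surplus}
c_h(z)\le C\bigg(\sqrt{\frac{\ell\,\Var_{P_z}(V^*_{h+1})}n}+\sqrt{\frac{S\ell\,\Var_{P_z}(D_{h+1})}n}+\frac{S\ell\,\hG_h}n\bigg).
\end{equation}

\paragraph{Stopping.} Put $\kappa=\|\hg_k-\gamma_k\|_1$. Consider an unstopped run of $\pi_k$, which is independent of $H_k$. Let $\tau\le H+1$ be the first step $h$ at which
\begin{enumerate}
\item[(i)] $\hG_h\le2\kappa+1/T$, or
\item[(ii)] the run has played $z_h$ more than $n_k(z_h)$ times, counting step $h$.
\end{enumerate}
If (i) fails at $h$, then $\hG_h\le2\sum_{j\ge h}\gamma_k(j)\le2\E[H_k\one\{H_k\ge h\}]$. Therefore
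\begin{equation}\label{eq:tail}
\hG_h\le2H\gamma_k(h),\qquad \hG_h^2\le4\gamma_k(h)\,\E H_k^2 .
\end{equation}
By the definition of $\Pi_k$, we have $\E\sum_{h<\tau}\gamma_k(h)/n_k(z_h)\le\E\Pi_k$. If (ii) occurs at a step $\tau\le H_k$, then $\Pi_k\ge1$. So~\eqref{eq:tail} also gives
\[
\E\hG_\tau\le2\kappa+1/T+2H\,\E\Pi_k .
\]
Optimism and telescoping up to $\tau$ give
\[
V_1^*(s_1)-V^{\pi_k}(\hg_k)\le R:=\E\Big[\hG_\tau+\sum_{h<\tau}c_h(z_h)\Big].
\]

\paragraph{Variances.} Suppose that $0\le U_h\le\hG_h$ and $U_h(s_h)\le t_h+P_{z_h}U_{h+1}$, where $t_h\ge0$. Then
\[
\Var_{P_{z_h}}(U_{h+1})\le P_{z_h}U_{h+1}^2-U_h(s_h)^2+2\hG_ht_h .
\]
Divide by $\hG_h^j$, where $j\in\{1,2\}$. Since $\hG_h$ is nonincreasing, telescoping gives
\[
\E\sum_{h<\tau}\frac{\Var_{P_{z_h}}(U_{h+1})}{\hG_h^j}\le\E\Big[\hG_\tau^{2-j}+2\sum_{h<\tau}t_h\hG_h^{1-j}\Big],
\]
where $0^0=1$. For $U=D$, $t_h=c_h(z_h)$ and $j=1$, the right side is at most $2R$. For $U_h=\hG_h-V_h^*$, $t_h=\hg_k(h)$ and $j=2$, it is at most $3+2\ln(HT)\le\ell$. This uses $1/T<\hG_h\le H$ for $h<\tau$.

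\paragraph{Summation.} Sum~\eqref{eq:surplus} over $h<\tau$, and apply Cauchy--Schwarz and~\eqref{eq:tail}. This gives
\[
R\le2\kappa+\frac1T+C\Big(\ell\sqrt{\E H_k^2\;\E\Pi_k}+\sqrt{R\,SH\ell\;\E\Pi_k}+SH\ell\;\E\Pi_k\Big).
\]
Solving for $R$,
\[
R\le4\kappa+\frac2T+C\Big(\ell\sqrt{\E H_k^2\;\E\Pi_k}+SH\ell\;\E\Pi_k\Big).
\]
Replacing $\hg_k$ by $\gamma_k$ changes the difference between the values of two policies by at most $\kappa$. Now take expectations over the past and sum over $k$. Cauchy--Schwarz and Lemma~\ref{lem:count} prove the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:drift}}

Take $\hg_1=0$. For $1\le m<k$, let $\hg_k^{(m)}(h)$ be the fraction of the last $m$ lengths that are at least $h$.

For (b), take $m=1$. The total forecast error is at most $H+B$.

For (c), take $m=k-1$. The expected error is at most $\sum_h\sqrt{\gamma(h)/m}$. By Cauchy--Schwarz and $\sum_hh\gamma(h)\le\E H_1^2$, this is at most $\sqrt{\ell\,\E H_1^2/m}$. Sum over $k$.

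For (a), we select the window by a standard comparison rule; see~\cite{MU23}. Put $\rho_m=H\sqrt{\ell/m}$. Use the largest $m$ such that $\|\hg_k^{(m)}-\hg_k^{(m')}\|_1\le4\rho_{m'}$ for all $m'\le m$. By Hoeffding's inequality, except with probability $\delta$, every $\hg_k^{(m)}$ is within $\rho_m$ of its mean in the $1$-norm.

Suppose that $\sum_{j=k-m}^{k-1}\|\gamma_{j+1}-\gamma_j\|_1\le\rho_m$. Then $\|\hg_k^{(m')}-\gamma_k\|_1\le2\rho_{m'}$ for all $m'\le m$. So $m$ passes the test, and the selected forecast has error at most $6\rho_m$.

Partition $[T]$ into segments. After a segment starts at $i$, the next one starts at the first $i+L$ for which the variation between $i$ and $i+L$ exceeds $\rho_L$. A segment of length $L$ contributes error at most $H+\sum_{m<L}6\rho_m\le13H\sqrt{\ell L}$. For every segment but the last, this variation $B'$ exceeds $\rho_L$, and so $H\sqrt{\ell L}\le(\ell H^2L^2B')^{1/3}$. By H\"older's inequality, the total error is at most
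\[
13(\ell H^2T^2B)^{1/3}+13H\sqrt{\ell T}.\qquad\square
\]

\section{Proof of Theorem~\ref{thm:lower}}

Part (a) adapts the bandit argument of~\cite{ACFS02}, and part (b) uses the blocking argument of~\cite{BGZ14}.

\subsection{Proof of Part (a)}

Let $T_h=|\{k:H_k\ge h\}|$, and let $L\in\{4,\dots,H\}$ maximize $h^2T_h$. Then
\[
M\le\sum_h2hT_h\le2(1+\ln H)L^2T_L .
\]

The MDP starts with two waiting states in series. Each is left with probability $4/L$ per step, whatever the action. The second leads to a uniformly random one of $S'=S-4$ decision states. From a decision state, every action leads to a good or a bad absorbing state. The reward is $1$ in the good state and $0$ elsewhere. In decision state $i$, one action $a_i$ reaches the good state with probability $\frac12+\Delta$, and the others do so with probability $\frac12$. The $a_i$ are independent and uniform, and
\[
\Delta=\frac L{32}\sqrt{\frac{S'A}M}\le\frac1{32}.
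\]
Playing the $a_i$ is optimal for every length, so the two regrets coincide.

Let $\tau$ be the step at which a decision state is reached. Then $\Pr(\tau\le H_k)\le16H_k^2/L^2$. So the expected total number of decisions made in state $i$ is at most $16M/(L^2S')$. Also $\E\tau=1+L/2$, so $\E(H_k-\tau)_+\ge L/4$ whenever $H_k\ge L$.

Let $\phi_{k,i}(a)$ be the probability that $\pi_k$ plays $a$ on arrival at $i$, with the paths to $i$ reweighted in proportion to $(H_k-\tau)_+$. This is a distribution over actions, and it is determined before episode $k$. The regret of that episode is
\[
\Delta\,\E(H_k-\tau)_+\cdot\frac1{S'}\sum_i\big(1-\phi_{k,i}(a_i)\big).
\]

Fix $i$ and all $a_j$ with $j\ne i$. Compare the MDP in which $a_i=a$ with the MDP in which all actions at $i$ have success probability $\frac12$. Let $N_a$ be the expected number of plays of $(i,a)$ in the latter. The relative entropy of its observations with respect to those of the former is at most $4\Delta^2N_a$. By the inequalities of Pinsker and Jensen,
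\[
\E\,\phi_{k,i}(a_i)\le\frac1A+\sqrt{\frac{2\Delta^2}A\cdot\frac{16M}{L^2S'}}\le\frac34 .
\]
The expected regret is therefore at least
\[
\frac{\Delta LT_L}{16}=\frac{L^2T_L}{512}\sqrt{\frac{S'A}M}\ge\frac{c\sqrt{SAM}}{\ln H}.\qquad\square
\]

\subsection{Proof of Parts (b) and (c)}

The initial state has reward $0$ and offers the only decision. The \emph{safe} action leads to an absorbing state with reward $\rho$. \emph{Investing} leads to a waiting state with reward $0$. From there, with probability $1/H$ per step, the process moves to an absorbing state with reward $1$.

Put $\psi(h)=1-(1-1/H)^{h-2}$. In an episode of length $L$, investing gains $\theta(L)=\sum_{h=2}^L(\psi(h)-\rho)$ over the safe action. Choose $\rho$ so that $\theta(H/2)+\theta(H)=0$.

Let $\psi_1$ and $\psi_2$ be the averages of $\psi$ over $2\le h\le H/2$ and over $H/2<h\le H$. Then
\[
\rho=\psi_1+\frac{H}{3H-4}(\psi_2-\psi_1)\in[0,1].
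\]
The increments of $\psi$ on this range are at least $1/(eH)$, so $\psi_2-\psi_1\ge(H-1)/(2eH)\ge1/8$. Hence
\[
\theta(H)=-\theta(H/2)=(H/2-1)(\rho-\psi_1)\ge H/96 .
\]
Under uniform lengths the two actions have equal value, and each is the wrong one with probability $\frac12$. This proves (c).

For (b), put $m=\min\{T,\lceil(HT/B)^{2/3}\rceil\}$ and $\Delta=1/(8\sqrt m)$. Split the episodes into consecutive groups of size $m$, the last possibly shorter. In each group the length is $H$ with probability $\frac12\pm\Delta$, and $H/2$ otherwise. The signs are independent and uniform. The variation is zero if $m=T$, and otherwise at most $(T/m)\Delta H\le B$.

The relative entropy between the two laws of a group is at most $16\Delta^2m=1/4$. By Pinsker's inequality, the learner takes the worse action with probability at least $1/4$ in each episode. This costs $2\Delta\,\theta(H)$. Thus, for some choice of signs,
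\[
\E\,\dreg\ge\frac{T\Delta H}{192}\ge c\,(H^2T^2B)^{1/3}.\qquad\square
\]

\end{document}
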